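# On the Expected Behavior of Cost Scaling and the Parametric Network Simplex Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Bland and Jensen observed that on random, square, dense, capacitated transportation problems the execution time of cost scaling grows linearly with the number of edges, while that of network simplex codes grows faster. We prove a separation of this kind and determine the exponents.

Our problems have equality constraints, integer capacities of comparable size, and a feasible flow well inside the bounds. The costs are either arbitrary numbers in $[0,1]$ plus Gaussian noise of fixed variance, or uniform on $[0,1]$. In the uniform case supplies and demands must be nearly proportional to capacity.

With high probability the Bland-Jensen algorithm needs only $O(1)$ maximum flows for each of the first $(1-\beta)\log_2|V|$ bits, for any fixed $\beta>0$. A blocking flow version of cost scaling finds an exact optimum in expected time $O(|E|)$, provided that the capacities are at most $\sqrt n$ and the costs have between $\log_2 n$ and $n^{1/20}$ bits, where $n=|V|/2$.

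If the supplies and demands are also perturbed at random, the optimal basis behaves like a weighted random spanning tree. As a consequence the parametric (shadow vertex) simplex method, with real costs and a random auxiliary objective, makes $\Theta(|V|^{9/4})$ pivots in expectation, on cycles of total length $\Theta(|V|^{11/4})$.

Key words and phrases: network flow, scaling, simplex method, probabilistic analysis, random spanning tree

## Introduction

Cost scaling and the network simplex method remain among the fastest practical algorithms for minimum cost flows [18]. Worst-case analysis says little about how they compare. Bland and Jensen [2] gave the bound $O(|V|^4\Lambda)$ for their cost scaling code SCALE, where $\Lambda$ is the number of cost bits. They then fitted its execution times on random dense transportation problems, and those of the simplex codes RNET and GNET, to

$$c|V|^{b_1}\Lambda^{b_2}. \tag{0.1}$$

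The exponent $b_1$ was 1.98-2.08 for SCALE, 2.31-2.45 for RNET, and 2.71-2.74 for GNET. Here $|E|=|V|^2/4$, so only the scaling code appeared to be linear in the size of the network.

Two questions arise. Why should a further bit of the costs be absorbed in a bounded number of passes over the network, when the analysis allows $|V|$ maximum flow computations? And what could give a simplex method a fractional exponent? We answer both for the problem distributions of Section 1, in the second case for the parametric pivot rule. The results are as follows.

| Quantity | Order | Further conditions |
|---|---|---|
| Maximum flows per bit in the algorithm of [2] (Theorem 3.2) | $O(1)$, with high probability | first $(1-\beta)\log_2 n$ bits |
| Expected time of cost scaling with blocking flows (Theorem 3.3) | $O(n^2)$ | capacities at most $\sqrt n$; $\log_2 n\le\Lambda\le n^{1/20}$ |
| Expected number of parametric pivots (Theorem 5.1) | $\Theta(n^{9/4})$ | random demands; random auxiliary costs |
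| Expected total length of the pivot cycles (Theorem 5.1) | $\Theta(n^{11/4})$ | the same |

Here $n=|V|/2$. In one of the two distributions the capacities, the interior flow and the mean costs are chosen by an adversary. Both the upper and the lower bounds hold for every such choice. Since the number of pivots alone is superlinear in $|E|$, no data structure can close the gap between the two algorithms.

The reason for the first two lines is that the edges of small reduced cost form an expanding graph, which prevents nearly optimal prices from straying. The reason for the last two is an exact identity: averaged over all right-hand sides, and given the optimal prices, the optimal basis is a weighted random spanning tree. Its fundamental cycles therefore have length $\ell$ of order $\sqrt n$. Informally, a pivot on such a cycle moves a fraction $1/\ell$ of an edge's capacity, at a gain of $\sqrt\ell$ per unit. So about $n^2\sqrt\ell$ pivots are needed.

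The scope of these results should be kept in mind. The generator of [2] leaves slack in the supplies and demands, and does not keep the capacities within a fixed ratio. RNET and GNET do not use the parametric rule. We do not claim that the closeness of $11/4$ to the exponent measured for GNET is more than suggestive.

Section 1 describes the distributions. Sections 2 and 3 treat cost scaling, and Sections 4 and 5 treat the simplex method. Section 6 discusses related work and the sources of the ideas we use. Sections 4 and 5 can be read without Section 3.

Our notation follows [2]. The graph $G=(V,E)$ has $n$ sources, $n$ sinks, and an edge from every source to every sink. The column $A(e)$ of its incidence matrix has $+1$ at the head of $e$ and $-1$ at the tail. For prices $y\in\mathbb R^V$ and $e=(i,j)$, put $\Delta y(e)=y(j)-y(i)$. We write $\operatorname{osc}h=\max h-\min h$ and $s^+=\max\{s,0\}$. The positive constants $c$ and $C$, and those implied by $O$ and $\Theta$, depend only on parameters declared to be fixed, and $n$ is assumed to be large. An event has *overwhelming probability* if it fails with probability at most $\exp(-n^c)$.

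## 1. The Problem Distributions

We consider the problem

$$\text{minimize } ax\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u. \tag{P}$$

Fix $0<\eta\le 1/2$ and $\sigma>0$. The capacities $u(e)$ are arbitrary integers in $[\eta U,U]$, where $U\ge1$ may depend on $n$. As in the generator of [2], the demands come from an interior *preliminary flow* $x^0$. We require $\eta u\le x^0\le(1-\eta)u$. The costs are independent and follow one of two distributions.

- *Uniform.* Each $a(e)$ is uniform on $[0,1]$, and $x^0$ is a scalar multiple of $u$.
- *Smoothed.* Each $a(e)$ is normal, with variance $\sigma^2$ and an arbitrary mean in $[0,1]$. There is no further condition on $x^0$.

Fix $0<\delta\le\delta_0$, where $\delta_0=\delta_0(\eta,\sigma)$ is small enough for the proofs below. A vector $b\in Z^V$ with sum zero is *admissible* if

$$\|b-Ax^0\|_\infty\le\delta nU. \tag{1.1}$$

The results on scaling hold for every admissible $b$, chosen independently of the costs.

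For the simplex method we use *random demands*. Let $b^0$ be any integer vector with sum zero and $\|b^0-Ax^0\|_\infty\le\delta nU/2$, and put $W=\lfloor\delta nU/2\rfloor$. Then $b$ is drawn uniformly from

$$\mathcal B=\Big\{b\in Z^V:\ \sum_v b(v)=0,\ \|b-b^0\|_\infty\le W\Big\}.$$

We also need independent *auxiliary costs* $a'(e)$. They are uniform on $[0,1]$ in the uniform case and standard normal in the smoothed case. Put $d=a-a'$ and $a_t=a'+td$ for $0\le t\le1$.

The next lemma, proved in the appendix, contains everything that we use about these distributions.

**Lemma 1.2** There is a constant $\kappa=\kappa(\eta,\sigma)\ge1/\eta$ with the following property. Let $t\in[0,1]$, and let $f_e$ and $F_e$ be the density and distribution function of $a_t(e)$. Then there are prices $\bar y$ such that:

(a) $\sum_e u(e)F_e(\Delta\bar y(e))A(e)=Ax^0$, and $|\Delta\bar y(e)|\le\kappa$ for all $e$;

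(b) $f_e\le\kappa$ everywhere, and $f_e(s)\ge1/\kappa$ when $|s-\Delta\bar y(e)|\le2/\kappa$;

(c) when $|s-\Delta\bar y(e)|\le2/\kappa$, the law of $d(e)$ given $a_t(e)=s$ has mean of magnitude at most $\kappa$, variance at least $1/\kappa$, and fourth central moment at most $\kappa$;

(d) $f_e(s)\,\mathbb E[\,|d(e)|\mid a_t(e)=s\,]\le\kappa$ for all $s$.

The rest of this section, and Sections 2 and 4, use only (a) and (b). They therefore apply to every $a_t$ with the same constants, and we write simply $a$.

Call prices $y$ *good* if $|\Delta y(e)-\Delta\bar y(e)|\le1/\kappa$ for all $e$. For good $y$,

$$f_e\ge1/\kappa\ \text{ within distance } 1/\kappa\text{ of }\Delta y(e),\qquad \kappa^{-2}\le F_e(\Delta y(e))\le1-\kappa^{-2}. \tag{1.3}$$

We resolve degeneracy by the usual perturbation (cf. [8]). Choose a vertex $v_0$. Let $\zeta(v)=1/|V|$ for $v\ne v_0$, and let $\zeta(v_0)=1/|V|-1$.

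A *basis* $B=(T,E_0,E_1)$ partitions $E$ into a spanning tree, edges at zero, and edges at capacity. It is *feasible* if its basic solution for $b+\zeta$ lies within the bounds. The perturbation changes each tree flow by a nonzero amount of magnitude less than one. Hence a feasible basis is nondegenerate for $b+\zeta$, and is also feasible for $b$. The prices of $B$ are determined by $y(v_0)=0$ and $\Delta y(e)=a(e)$ on $T$.

For admissible $b$ the demands $b+\zeta$ can be met. Indeed, the flow $u(e)F_e(\Delta\bar y(e))$ is at least $U/\kappa^3$ away from both bounds. Let $g=b+\zeta-Ax^0$, and let $g_0$ be the sum of $g$ over the sinks. Adding $(g(j)-g(i))/n-g_0/n^2$ on each edge $(i,j)$ corrects the demands, and changes no flow by more than $3\delta U+3/n$.

**Lemma 1.4** Let $b$ be integral, and suppose that the demands $b+\zeta$ can be met. Almost surely there is exactly one optimal basis. For each feasible $B$, the event that $B$ is optimal with prices $y$ has density

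$$\prod_{e\in T}f_e(\Delta y(e))\prod_{e\in E_1}F_e(\Delta y(e))\prod_{e\in E_0}\big(1-F_e(\Delta y(e))\big). \tag{1.5}$$

Given $B$ and $y$, the nonbasic costs are independent. Each is conditioned only to lie below $\Delta y(e)$ if $e\in E_1$, and above it if $e\in E_0$.

*Proof.* A nondegenerate feasible basis is optimal exactly when its reduced costs have the correct signs, and ties have probability zero. The map from $y$ to the costs on $T$ has determinant $\pm1$. ■

## 2. The Prices of Nearly Optimal Flows

A *pseudoflow* is a vector $0\le x\le u$. A vertex $v$ has a *surplus* if $(Ax)(v)>b(v)$, and a *deficit* if $(Ax)(v)<b(v)$.

Given prices $y$, the reduced cost of $e=(i,j)$ is $r(e)=a(e)-\Delta y(e)$. If $x(e)<u(e)$ there is a *residual arc* $(i,j)$ of length $r(e)$. If $x(e)>0$ there is a residual arc $(j,i)$ of length $-r(e)$. An arc is *full* if its residual capacity is $u(e)$. The pair $(x,y)$ is *$\varepsilon$-optimal* if every residual arc has length at least $-\varepsilon$.

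Worst-case analyses of scaling allow prices to move by about $|V|\varepsilon$ at accuracy $\varepsilon$. Our aim is to remove the factor $|V|$.

Fix $0<\beta\le1$, and put $\lambda=1/(32\kappa^5)$. A pair of sets $\emptyset\ne S\subseteq S'\subseteq V$ is *thin* if

$$|S|\le n\qquad\text{and}\qquad|S'\setminus S|\le\min\{\lambda n,\ n^{\beta/2}|S|\}.$$

At least $n|S|/2$ edges join $S$ to $V\setminus S$, so at least $n|S|/4$ join $S$ to $V\setminus S'$. The number of thin pairs with $|S|=k$ is

$$\exp\big(O(kn^{\beta/2}\log n)\big). \tag{2.1}$$

**Lemma 2.2** Let $(x^*,y^*)$ be $0$-optimal, with reduced costs $r^*$. Let $\rho>0$, let $\varepsilon,Q,R\ge0$, and let $P/\kappa>Q+R$. Suppose that for every thin pair:

(i) at least $P|S|$ full residual arcs of $x^*$ of length less than $\rho$ go from $V\setminus S'$ to $S$, and at least $P|S|$ go from $S$ to $V\setminus S'$;

(ii) at most $Q|S|$ edges between $S$ and $S'\setminus S$ have $|r^*(e)|<\varepsilon$.

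Let $(x,y)$ be $\varepsilon$-optimal, and put $h=y-y^*$ and $H_s=\{v:h(v)>s\}$. Let $I\subseteq[\min h,\max h)$ be an interval. Suppose that for each $s\in I$ the net flow of $x-x^*$ into $H_s$ is at most $RU\min\{|H_s|,|V\setminus H_s|\}$. Then $I$ has length at most $2(2/\beta+1/\lambda+1)(\rho+\varepsilon)$.

*Proof.* Regard $x-x^*$ as a nonnegative flow on the residual arcs of $x^*$. With respect to $y$, such an arc $(v,w)$ has length $r^*(v,w)+h(v)-h(w)$. If this is less than $-\varepsilon$, the arc is saturated by $x$. If the arc carries flow, its reverse is residual for $x$, so the length is at most $\varepsilon$. In particular, an arc that carries flow and has $h(w)<h(v)$ satisfies $r^*(v,w)<\varepsilon$ and $h(v)-h(w)\le\varepsilon$.

Take $s\in I$ with $|H_s|\le n$, and suppose that $S=H_s$ and $S'=H_{s-\rho-\varepsilon}$ form a thin pair. The arcs of (i) that enter $S$ are saturated, and bring in at least $P|S|U/\kappa$. Flow leaves $S$ only on the edges counted in (ii). So the net flow into $S$ is at least $(P/\kappa-Q)U|S|>RU|S|$, a contradiction.

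Thus lowering $s$ by $\rho+\varepsilon$ either multiplies $|H_s|$ by more than $n^{\beta/2}$, or increases it by more than $\lambda n$. While $1\le|H_s|\le n$, this can happen at most $2/\beta+1/\lambda$ times. That bounds the part of $I$ on which $|H_s|\le n$. The other part is treated in the same way, with $S=V\setminus H_s$, $S'=V\setminus H_{s+\rho+\varepsilon}$, and the arcs of (i) that leave $S$. ■

We apply the lemma twice. The first application locates the optimal prices roughly.

**Lemma 2.3** Let $b$ be admissible. With overwhelming probability:

(a) the prices of the optimal basis are good, and all optimal prices for $b+\zeta$ remain good if any one cost is changed arbitrarily;

(b) for every thin pair, the nonbasic edges of the optimal basis give at least $n|S|/(8\kappa^2)$ residual arcs from $V\setminus S'$ to $S$, and at least that many from $S$ to $V\setminus S'$.

*Proof.* We may take $\beta=1$, since this only enlarges the family of thin pairs. Let $\bar x(e)=u(e)$ if $a(e)<\Delta\bar y(e)$, and $\bar x(e)=0$ otherwise. Then $(\bar x,\bar y)$ is $0$-optimal. By Lemma 1.2(a) and Hoeffding's inequality, $\|A\bar x-Ax^0\|_\infty\le\delta nU$ with overwhelming probability.

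Put $\rho=64\kappa^2\delta$, which is at most $1/\kappa$ if $\delta_0$ is small. Independently of the others, each edge gives a full arc of a prescribed direction and length less than $\rho$ with probability at least $\rho/\kappa$. It gives one of length between $1/\kappa$ and $2/\kappa$ with probability at least $\kappa^{-2}$. By Chernoff's inequality and (2.1), with overwhelming probability every thin pair has, in each direction, at least $\rho n|S|/(8\kappa)$ arcs of the first kind and $n|S|/(8\kappa^2)$ of the second.

Apply Lemma 2.2 with $(\bar x,\bar y)$ as the reference pair, any optimal pair for $b+\zeta$ as $(x,y)$, and

$$\varepsilon=Q=0,\qquad P=\rho n/(16\kappa),\qquad R=3\delta n.$$

These values leave room for a change in one cost and the resulting change in $\bar x$. We obtain $\operatorname{osc}(y-\bar y)\le2(3+1/\lambda)\rho$. This is at most $1/\kappa$ if $\delta_0$ is small, which proves (a).

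The arcs of the second kind have positive length under any good prices. Their edges are therefore nonbasic and at the same bounds as in $\bar x$, which proves (b). ■

The second application works at a much finer scale. The optimal prices depend on all of the costs, but Lemma 1.4 restores the independence that we need.

**Theorem 2.4** Let $b$ be admissible. Let $x^*$, $y^*$ and $r^*$ be the flow for $b$, the prices, and the reduced costs of the optimal basis. With overwhelming probability $y^*$ is good and the following hold for all $\varepsilon\ge n^{\beta-1}$.

(a) At most $C\varepsilon n^2$ edges have $|r^*(e)|\le\varepsilon$.

(b) Let $(x,y)$ be $\varepsilon$-optimal, and put $h=y-y^*$. If $Ax=b$, then $\operatorname{osc}h\le C\varepsilon$. Otherwise some vertex $v$ with a surplus has $h(v)\ge\max h-C\varepsilon$.

*Proof.* Condition on a basis with property (b) of Lemma 2.3, and on good prices $y^*$. By Lemma 1.4 and (1.3), the nonbasic $|r^*(e)|$ are independent. Their densities are at most $\kappa^3$ everywhere, and at least $1/\kappa$ on $[0,1/\kappa]$.

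It suffices to treat $\varepsilon$ that are powers of two. Put $\rho=\min\{64\kappa^7\varepsilon,1/\kappa\}$. By Chernoff's inequality, condition (i) of Lemma 2.2 with $P=\rho n/(16\kappa^3)$ fails for a given thin pair with probability at most $\exp(-cn^\beta|S|)$. By (2.1), it holds for all thin pairs with overwhelming probability.

Also with overwhelming probability, every vertex meets at most $2\kappa^3\varepsilon n$ nonbasic edges with $|r^*(e)|\le\varepsilon$. This gives (a). Only $O(\log n)$ values of $\varepsilon$ give distinct nontrivial conditions.

If $\rho<1/\kappa$, take $Q=(2\kappa^3+1)\varepsilon n$. This is valid because fewer than $|S'|\le\varepsilon n|S|$ tree edges lie inside $S'$. If $\rho=1/\kappa$, take $Q=\lambda n$, which is valid for every thin pair. In both cases $P/\kappa>Q$.

Now apply Lemma 2.2 with $R=0$. If $Ax=b$, take $I=[\min h,\max h)$. Otherwise let $I$ begin at the largest value of $h$ at a vertex with a surplus. In both cases the sets $H_s$, $s\in I$, contain no surplus, so the net flow of $x-x^*$ into them is at most zero. ■

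## 3. The Cost Scaling Algorithm

Write $a^{(k)}=2^{-k}\lfloor2^ka\rfloor$ for the costs truncated to $k$ binary places. The problem with $\Lambda$-bit costs is (P) with $a^{(\Lambda)}$ in place of $a$.

Both algorithms of this section start from $x=0$ and $y=0$, and perform *phases* with $\varepsilon=1,1/2,1/4,\ldots$. A phase first puts each edge of nonzero reduced cost at the bound that its sign requires. It then alternates two operations until $Ax=b$, preserving $\varepsilon$-optimality for the costs in use.

- An *augmentation* sends flow from surpluses to deficits without creating new ones.
- A *price step* raises $y$ by $\varepsilon$ on a set that contains every deficit and no surplus.

Put $\bar\varepsilon=\max\{\varepsilon,n^{\beta-1}\}$.

**Lemma 3.1** Suppose that the conclusions of Theorem 2.4 hold, and that each phase uses costs within $\bar\varepsilon$ of $a$. Then each phase has $O(\bar\varepsilon/\varepsilon)$ price steps. Moreover there is a constant $C_1$ such that $\operatorname{osc}(y-y^*)\le C_1\bar\varepsilon$ throughout each phase.

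*Proof.* Every pair $(x,y)$ that occurs in the phase is $2\bar\varepsilon$-optimal for $a$. The starting prices $y_0$ have $\omega=\operatorname{osc}(y_0-y^*)=O(\bar\varepsilon)$. For the first phase this is because $y^*$ is good. For the others it follows from Theorem 2.4(b), applied at the end of the preceding phase.

Suppose that a surplus remains after $k$ price steps. A vertex that still has a surplus has never been raised, and one that still has a deficit has been raised $k$ times. Theorem 2.4(b) gives $k\varepsilon\le\omega+2C\bar\varepsilon$. Finally, $\operatorname{osc}(y-y^*)\le\omega+k\varepsilon$. ■

The algorithm MCNF2 of [2], in base two, has this form, apart from sign conventions. Its phase with $\varepsilon=2^{-k}$ uses the costs $a^{(k)}$. Each augmentation is a maximum flow on the edges of zero reduced cost, and each one except the last is followed by a price step. Lemma 3.1 therefore gives the following.

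**Theorem 3.2** Fix $0<\beta<1$. For either distribution and every admissible $b$, with overwhelming probability the algorithm of [2] makes $O(1)$ maximum flow computations in every phase with $2^k\le|V|^{1-\beta}$. In particular, if $1\le\Lambda\le(1-\beta)\log_2|V|$, it makes $O(\Lambda)$ of them in all.

To obtain linear time we replace maximum flows by blocking flows, as in Goldberg and Tarjan [14]. We also stop examining edges of large reduced cost, as in Goldberg's implementation [13]. The result is Figure 3.1. There $\beta=1/10$, $K$ is a constant, and an arc is *negative* if it is residual and has negative length.

```
Algorithm BLOCKSCALE (all reduced costs refer to the Λ-bit costs):
  1. SET x = 0; y = 0; ε = 1; declare every edge live;
  2. Put each live edge with r(e) ≠ 0 at the bound its sign requires;
  3. WHILE some vertex has a surplus, using live edges only:
       i)  UNTIL a deficit can be reached from a surplus on negative
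           arcs, raise y by ε on all vertices that cannot be so reached;
       ii) send a blocking flow on the negative arcs from the
           surpluses to the deficits;
  4. Edges with |r(e)| > K·max{ε, n^(-9/10)} cease to be live;
  5. IF ε ≥ 2^(-Λ)/|V| THEN SET ε = ε/2 and GOTO 2;
  6. Check that (x,y) is ε-optimal on all of E; RETURN x;
END BLOCKSCALE
```

Figure 3.1 Cost scaling with blocking flows

If step 3(i) can never reach a deficit, or the check in step 6 fails, or $n^3$ operations have been used, we solve the problem instead by a strongly polynomial algorithm [24]. Time is measured in arithmetic operations, comparisons and roundings.

**Theorem 3.3** Suppose that $U\le\sqrt n$, that $\log_2n\le\Lambda\le n^{1/20}$, and that $K$ is a sufficiently large constant. For either distribution and every admissible $b$, BLOCKSCALE always returns an optimal flow for the $\Lambda$-bit costs, and its expected running time is $O(|E|)$.

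*Proof.* If the check succeeds, every residual cycle has cost greater than $-2^{-\Lambda}$, and hence nonnegative cost. So the answer is always correct. The running time is always polynomial, so we may assume that the conclusions of Theorem 2.4 hold.

Consider a price step. Residual arcs leaving the reachable set had nonnegative length, and now have length at least $-\varepsilon$. Residual arcs entering it now have nonnegative length. An augmentation creates only arcs of positive length. Thus $\varepsilon$-optimality is preserved, and the negative arcs, of which there are none after step 2, form an acyclic graph.

Take $K>2C_1$. As long as the computation is also a valid one on the whole network, Lemma 3.1 applies. It shows that after an edge ceases to be live, its reduced cost changes by at most $2C_1\bar\varepsilon$, and so keeps its sign. The edge is then unaffected by step 2 and gives no negative arc. Hence the next operation is also valid on the whole network.

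By induction, Lemma 3.1 applies to the entire run and the final check succeeds. By Theorem 2.4(a), the number $m$ of live edges in a phase is $O(\bar\varepsilon n^2)$.

All the price steps in one execution of 3(i) can be made together in time $O(m+n\log n)$. To do so, give a residual arc of length $r$ the weight $\lfloor r/\varepsilon\rfloor+1$, and compute distances from the surpluses. Cap them at the distance of the nearest deficit, and raise each price by $\varepsilon$ times the result.

A blocking flow in an acyclic network with at most $m$ arcs, where $m\ge|V|$, takes time $O(m\log(2+|V|^2/m))$ [14]. A phase with $\varepsilon=2^{-k}\ge n^{-9/10}$ has $O(1)$ price steps, and so $O(1)$ blocking flows. These phases take total time

$$O\Big(\sum_{k\ge0}(k+1)2^{-k}n^2\Big)=O(n^2).$$

In each remaining phase $m=O(n^{11/10})$, and we use an argument of Gabow and Tarjan [11]. Let $(x_0,y_0)$ be the $2\varepsilon$-optimal pair that ended the preceding phase. Adding the optimality inequalities for $(x,y)$ and $(x_0,y_0)$ gives

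$$(y-y_0)(b-Ax)\le3\varepsilon\|x-x_0\|_1\le3\varepsilon mU.$$

After $k$ price steps the left side is $k\varepsilon$ times the total deficit. So after $\lceil\sqrt{mU}\rceil$ blocking flows the total deficit is at most $3\sqrt{mU}$. Each further blocking flow reduces it by at least one.

The phase therefore takes time $O(n^{11/10}\sqrt{n^{11/10}U}\log n)=O(n^{19/10}\log n)$. There are $O(n^{1/20})$ such phases, and together they take time $o(n^2)$. ■

The next two sections use untruncated costs. The distinction is slight. If $\Lambda\ge4\log_2n$, then by Lemmas 1.4 and 2.3 every nonbasic $|r^*(e)|$ exceeds $|V|2^{-\Lambda}$ with probability $1-O(1/n)$. In that event the truncated and untruncated problems have the same optimal flow.

## 4. The Optimal Basis as a Random Tree

Given prices $y$, define

$$w(e)=u(e)f_e(\Delta y(e)),\qquad w(T)=\prod_{e\in T}w(e),\qquad\tau(y)=\sum_Tw(T),$$

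where the sum is over spanning trees. When $\tau(y)>0$, let $\mathbb E_y$ refer to the following experiment.

1. For every edge, independently, let $\xi(e)=1$ with probability $F_e(\Delta y(e))$, and $\xi(e)=0$ otherwise.
2. Independently of $\xi$, choose $T$ with probability $w(T)/\tau(y)$.
3. Off $T$ put $x(e)=u(e)\xi(e)$. Choose the tree flows uniformly among those within the bounds for which $b=Ax-\zeta$ is integral.

The incidence matrix of a tree is unimodular. So integrality of $b$ prescribes a nonzero fractional part for each tree flow, and imposes nothing else. Step 3 therefore has exactly $\prod_{e\in T}u(e)$ choices.

Let $\mathbb E^b$ denote expectation over the costs for fixed $b$, with $T$ and $y$ taken from the optimal basis.

**Lemma 4.1** For nonnegative functions $\Phi$ and $\psi$,

$$\sum_b\psi(b)\,\mathbb E^b[\Phi(T,y)]=\int\mathbb E_y[\Phi(T,y)\psi(b)]\,\tau(y)\,dy,$$

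where the sum is over all integral $b$ for which the demands $b+\zeta$ can be met.

*Proof.* Expand the left side by (1.5). For each basis, sum first over the $\prod_{e\in T}u(e)$ vectors $b$ for which it is feasible. This turns the first product in (1.5) into $w(T)$. The other two products are the probability of the corresponding values of $\xi$ off $T$. ■

We need three facts about the tree chosen in step 2. For $e\notin T$, let $\ell(e)$ be the number of edges in its fundamental cycle. Sums involving $\ell(e)$ range over $e\notin T$.

**Lemma 4.2** For good $y$, fixed $s>0$, any $N\subseteq V$ and any integer $k\ge1$:

(a) $\mathbb E_y\exp\big(4\sum_{v\in N}\deg_T(v)\big)\le e^{C|N|}$;

(b) $\mathbb E_y\,|\{e:\ell(e)\le k\}|\le Cnk^2$;

(c) $\mathbb E_y\sum_e\ell(e)^s\le Cn^{2+s/2}$.

*Proof.* All weights are within a constant factor of one another. The probability that $e\in T$ is its weight times its effective resistance, and so is at most $C/n$. The probability that $T$ contains a given set of edges is at most the product of their individual probabilities [20, Chapter 4]. Hence $\mathbb E_y\,e^{8|T\cap E'|}\le e^{C|E'|/n}$ for every $E'\subseteq E$. Taking for $E'$ the edges that meet $N$ gives (a).

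For the rest we use the tree process of Aldous [1] and Broder [4]. Let $X_0,X_1,\ldots$ be the stationary random walk with edge weights $w$, independent of $T$. Its stationary probabilities, and its transition probabilities to the opposite side, lie between $c/n$ and $C/n$.

Root $T$ at $X_0$. At step $i$, delete the pointer from $X_i$ to its parent, and make $X_i$ the parent of $X_{i-1}$. This preserves the distribution of the rooted tree. After $k$ steps, the path from a vertex $j$ to the root follows the original path until it meets a visited vertex, and then uses only visited vertices.

Let $J$ consist of the first $k$ vertices of the original path from $j$, or of the whole path if it is shorter. With probability at least $1-Ck^2/n$, the vertices $X_1,\ldots,X_k$ are distinct and avoid $J\cup\{X_0\}$. The new path then has at least $k$ edges.

In the other direction, the new path has at most $2k$ edges if the walk visits $J$. If $X_0\notin J$, then $J$ has at least $\lfloor k/2\rfloor$ vertices on each side. For $k\ge2$ the walk therefore misses $J$ with probability at most $e^{-ck^2/n}$.

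Thus the distance in $T$ from $j$ to $X_0$ is less than $k$ with probability at most $Ck^2/n$. It exceeds $2k$ with probability at most $e^{-ck^2/n}$. Summing over $j$ and the values of $X_0$ gives (b) and (c). ■

Lemma 4.1 averages over all right-hand sides, and $\mathcal B$ contains an exponentially small fraction of them. Nevertheless, restriction to $\mathcal B$ costs only a constant factor and a change of norm.

**Theorem 4.3** Let the demands be random, and let $T$ and $y$ be the tree and prices of the optimal basis. For every $\Phi\ge0$,

$$\mathbb E[\Phi(T,y);\ y\text{ good}]\le C\sup_{y\text{ good}}\big(\mathbb E_y\Phi^{4/3}\big)^{3/4}. \tag{4.4}$$

Consequently, for each fixed $s>0$,

$$\mathbb E\Big[\sum_e\ell(e)^s;\ y\text{ good}\Big]=\Theta(n^{2+s/2}). \tag{4.5}$$

*Proof.* Let $\nu$ be the measure on pairs $(y,\xi)$ given by $\tau(y)\,dy$ on good $y$, followed by step 1 of the experiment. Let $q(y,\xi)$ be the probability that steps 2 and 3 produce $b\in\mathcal B$. By Lemma 4.1 and Hölder's inequality, (4.4) will follow from

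$$\int q^{1/4}\,d\nu\le C|\mathcal B|. \tag{4.6}$$

Fix $(y,\xi)$, and put $\hat b=\sum_eu(e)\xi(e)A(e)-\zeta$. Measure how far $\hat b$ and $b$ lie outside the box by

$$z_v=\frac{|\hat b(v)-b^0(v)|-W}{U},\qquad z_v'=\frac{|b(v)-b^0(v)|-W}{U}.$$

The $z_v$ are fixed, the $z_v'$ are random, and $|z_v-z_v'|\le\deg_T(v)$. If $b\in\mathcal B$, then $\deg_T(v)\ge z_v$ for all $v$.

Let $g(z)=\min\{1,e^z\}$. Markov's inequality and Lemma 4.2(a), with $N=\{v:z_v>0\}$, give a constant $C_2$ such that

$$q^{1/4}\le\exp\sum_v\big(C_2\,g(z_v)-z_v^+\big).$$

Next observe that

$$g(z_v')\ge g(z_v)e^{-\deg_T(v)},\qquad(z_v')^+\le z_v^++g(z_v)e^{\deg_T(v)}.$$

By Lemma 4.2(a), $e^{\deg_T(v)}$ has bounded expectation, and so $e^{-\deg_T(v)}$ has expectation at least $c$. Hence, for a large enough constant $C_3$, the expectation of $C_3\,g(z_v')-(z_v')^+$ is at least $C_2\,g(z_v)-z_v^+$. Jensen's inequality now gives

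$$q^{1/4}\le\mathbb E_y[\psi(b)\mid\xi],\qquad\text{where}\quad\psi(b)=\exp\sum_v\big(C_3\,g(z_v')-(z_v')^+\big).$$

The function $\psi$ depends on $b$ alone. Using Lemma 4.1 again, this time from right to left, we find that the integral in (4.6) is at most the sum of $\psi(b)$ over all integral $b$ with sum zero.

Write $\psi(b)=\prod_v\chi(b(v)-b^0(v))$. The function $\chi$ on $Z$ is the indicator of $[-W,W]$ plus a bounded nonnegative remainder of total mass $O(U)$. Expand the product accordingly.

The largest point probability of a sum of $k\ge1$ independent uniform integers in $[-W,W]$ is attained at zero, and is $\Theta(1/(W\sqrt k))$. In particular

$$|\mathcal B|=\Theta\big((2W+1)^{2n-1}/\sqrt n\big).$$

Since $U/W=O(1/n)$, a term of the expansion with $j$ remainder factors contributes at most

$$C|\mathcal B|\,(C/n)^j\sqrt{\frac{2n+1}{2n-j+1}}\ \le\ C|\mathcal B|\,(C/n)^j\sqrt{j+1}.$$

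For $j=2n$ this uses the boundedness of the remainder. There are $\binom{2n}{j}\le(2n)^j/j!$ such terms. Summing over $j$ proves (4.6).

The upper bound in (4.5) follows from (4.4), Lemma 4.2(c), and the inequality $(\sum\ell^s)^{4/3}\le n^{2/3}\sum\ell^{4s/3}$.

For the lower bound, let $\Phi$ indicate that more than $n^2/2$ edges have $\ell(e)\le k$. By Lemma 4.2(b) and (4.4), this occurs together with good prices with probability at most $C(k^2/n)^{3/4}$. That is below $1/2$ when $k$ is a small multiple of $\sqrt n$. By Lemma 2.3 the prices are good with overwhelming probability, and the lower bound follows. ■

## 5. The Parametric Simplex Method

The parametric rule of Gass and Saaty [12] starts from the basis that is optimal for $a'$. It maintains a basis optimal for $a_t$ as $t$ increases from 0 to 1. When a reduced cost reaches zero, that edge enters by an ordinary primal pivot. Almost surely no two reduced costs vanish together, and the perturbation $\zeta$ makes the leaving edge unique.

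We charge nothing for finding the starting basis. We count every pivot, including those that would be degenerate without the perturbation.

**Theorem 5.1** For either distribution, every $U$, and random demands, the parametric simplex method makes $\Theta(|V|^{9/4})$ pivots in expectation. The expected total length of its pivot cycles is $\Theta(|V|^{11/4})$.

For $\mu\in\mathbb R^E$ and $e\notin T$, let $\mu[e]$ be the signed sum of $\mu$ around the fundamental cycle of $e$. The next lemma says that, for a random tree, these sums exhibit square-root cancellation, whatever $\mu$ may be.

**Lemma 5.2** $\ \mathbb E_y\sum_{e\notin T}w(e)\mu[e]^2/\ell(e)\le\sum_{e\in E}w(e)\mu(e)^2$.

*Proof.* Let $M$ be the matrix $A$ with the row of $v_0$ replaced by $\mu$. A maximal square submatrix of $M$ is singular unless its columns form a set $T+e$, and then its determinant is $\pm\mu[e]$. Each such set arises from $\ell(e)$ pairs $(T,e)$.

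By the Cauchy-Binet formula, $\det(M\operatorname{diag}(w)M^{\mathsf T})$ is therefore $\tau(y)$ times the left side. The determinant of a positive semidefinite matrix is at most a diagonal entry times the complementary minor. The entry for $v_0$ is the right side, and its complementary minor is $\tau(y)$. ■

*Proof of Theorem 5.1.* For $j\in\{0,1\}$, let $N_j$ be the sum, over all pivots, of the $j$-th power of the cycle length. We must show that $\mathbb EN_j=\Theta(n^{9/4+j/2})$.

At the time of a pivot there are exactly two pairs $(B,e)$ in which $B$ is optimal and $e$ is a nonbasic edge of zero reduced cost. Their bases are the ones before and after the pivot, and they have the same cycle. We count these pairs.

Fix $b$, a feasible basis $B$, and $e\notin T$. The reduced cost of $e$ is an affine function of $t$ with slope $d[e]$. Hold $d$ and all auxiliary costs except $a'(e)$ fixed. The time $t$ at which the reduced cost vanishes may then replace $a'(e)$ as a variable of integration, with Jacobian $|d[e]|$. For the other edges use the variables $(a_t,d)$ in place of $(a',d)$, and then use $y$ in place of the tree costs.

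It follows that the occurrence of $(B,e)$ at time $t$ with prices $y$ has the density (1.5) for the costs $a_t$, except that the factor belonging to $e$ is replaced by

$$f_e(\Delta y(e))\,D(e). \tag{5.3}$$

Here $D(e)$ is the expectation of $|d[e]|$ when the variables $d(e')$ are independent, each conditioned on $a_t(e')=\Delta y(e')$.

We first dispose of prices that are not good. Fix $t$, $e$, and the costs $a_t$ on the other edges. Almost surely at most two feasible bases have $e$ nonbasic and satisfy the sign conditions on all other edges. They are the optimal bases with $x(e)$ held at zero and at capacity. The prices of each are optimal after a change in the cost of $e$ alone.

By Lemma 2.3(a), these prices are good outside an event of probability $\exp(-n^c)$, which may be taken to depend only on the other edges. Now use $|d[e]|\le\|d\|_1$, parts (b) and (d) of Lemma 1.2, and the Cauchy-Schwarz inequality. They show that prices that are not good contribute at most $n^{O(1)}\exp(-n^c/2)$ to $\mathbb EN_j$.

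For good prices, (1.3) shows that both $f_e(\Delta y(e))$ and the factor replaced by (5.3) lie between positive constants. Hence

$$\mathbb EN_j=\Theta\left(\int_0^1\mathbb E\Big[\sum_e\ell(e)^jD(e);\ y\text{ good}\Big]dt\right)+o(1), \tag{5.4}$$

where the inner expectation refers to the optimal basis for $a_t$.

Let $\mu(e')$ be the conditional mean of $d(e')$. It depends on $t$ and $y$, but not on $T$, and $|\mu(e')|\le\kappa$. By Lemma 1.2(c), the variable $Y=d[e]-\mu[e]$ has second moment $\Theta(\ell(e))$ and fourth moment $O(\ell(e)^2)$. Hölder's inequality gives $\mathbb E|Y|=\Theta(\sqrt{\ell(e)})$. Since $\mathbb E|Y|\le2D(e)$,

$$c\sqrt{\ell(e)}\le D(e)\le C\sqrt{\ell(e)}+|\mu[e]|. \tag{5.5}$$

By (4.5) with $s=j+1/2$, the terms $\sqrt{\ell(e)}$ contribute $\Theta(n^{9/4+j/2})$ to (5.4). This proves the lower bound.

It remains to bound the contribution of $\Phi=\sum_e\ell(e)^j|\mu[e]|$. We have $\Phi^2\le\Phi_1\Phi_2$, where

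$$\Phi_1=\sum_e\mu[e]^2/\ell(e),\qquad\Phi_2=\sum_e\ell(e)^{2j+1}.$$

For good $y$, Lemma 5.2 gives $\mathbb E_y\Phi_1=O(n^2)$, and Lemma 4.2(c) gives $\mathbb E_y\Phi_2^2=O(n^{5+2j})$. By Hölder's inequality,

$$\big(\mathbb E_y\Phi^{4/3}\big)^{3/4}\le(\mathbb E_y\Phi_1)^{1/2}(\mathbb E_y\Phi_2^2)^{1/4}=O(n^{9/4+j/2}).$$

An application of (4.4) completes the proof. ■

## 6. Relationship to Other Results

Cost scaling by maximum flows is due to Röck [21] and to Bland and Jensen [2]. The components of BLOCKSCALE come from [11,13,14]. What is new is their analysis on random data, which rests on Theorem 2.4.

For polynomially bounded data, minimum cost flow can be solved in almost-linear time (Chen et al. [6]). Wice [25] has recently obtained expected time $|E|\log^{O(1)}|V|$. Those bounds hold for all networks. Theorem 3.3 removes the logarithmic factors on our distributions, with an algorithm of the kind used in practice.

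Karp [16] solved the random assignment problem in expected time $O(n^2\log n)$. Hassin and Zemel [15] and Karp, Motwani and Nisan [17] analyzed transportation and maximum flow problems with random capacities. We know of no earlier linear bound for cost scaling on transportation problems with random costs.

The parametric rule is the one studied in the probabilistic analysis of Borgwardt [3] and the smoothed analysis of Spielman and Teng [23]. In their models the constraint matrix is random, so it is not that of a network.

For networks with cost densities at most $\phi$, Brunsch et al. [5] bound the expected number of successive shortest path augmentations by $O(|V||E|\phi)$. Cornelissen and Manthey [7] give smoothed lower bounds for the network simplex method on specially constructed networks. Theorem 5.1 concerns a narrower class of networks and a different pivot rule. Its bounds match, however, and they hold for every base instance in the class.

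Several tools are borrowed.

- The conditioning in Lemma 1.4 is that of Dyer, Frieze and McDiarmid [10]. A density of the form (1.5) appears in Koenker and Bassett's work on regression quantiles [19].
- The count behind Lemma 4.1 is a lattice form of the tiling of a zonotope by parallelepipeds [22].
- The $\sqrt n$ scale of distances in random spanning trees is classical (see [1]).
- The determinant calculation in Lemma 5.2 is familiar from volume sampling [9], and (5.4) is a formula of Kac-Rice type.

## 7. Conclusions

The contrast observed in [2], linear growth for cost scaling and faster growth for a simplex method, can be proved. On the distributions of Section 1, under the conditions of Theorems 3.3 and 5.1, the exponent of $|V|$ is 2 for cost scaling. For the parametric rule it is $9/4$ for the pivots, and $11/4$ for the work of tracing their cycles.

Three questions remain open. We have not analyzed the partial pricing rules of RNET and GNET, whose intermediate bases are not described by Lemma 1.4. For very short costs we bound the number of maximum flows, but not the time spent within them. Finally, slack in the supplies can attach many vertices directly to the root of the basis tree, and may well change the simplex exponents.

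## APPENDIX

### Proof of Lemma 1.2

*The uniform distribution.* Let $x^0=pu$. The density of $a_t(e)$ is a symmetric trapezoid on $[0,1]$. It is at most 2, and at a point $s$ it is at least $\min\{s,1-s\}$. Its $p$-quantile $\theta$ therefore lies in $[\eta/2,1-\eta/2]$. Put $\bar y=0$ on the sources and $\bar y=\theta$ on the sinks. This gives (a) and (b) for large $\kappa$.

Given $a_t(e)=s$, the variable $d(e)$ is uniform on a subinterval of $[-1,1]$. That subinterval contains all numbers of magnitude at most $\min\{s,1-s\}$. This gives (c) and (d).

*The smoothed distribution.* Here $a_t(e)$ is normal, with mean in $[0,1]$ and variance $v_t=(1-t)^2+t^2\sigma^2$, which lies between positive constants. Given $a_t(e)=s$, the variable $d(e)$ is normal, with variance $\sigma^2/v_t$ and mean $O(1+|s|)$. So (b), (c) and (d) follow once we find $\bar y$ as in (a), with a bound that depends only on $\eta$ and $\sigma$.

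Consider the differentiable convex function

$$\Psi(y)=\sum_e\Big(u(e)\,\mathbb E\big(\Delta y(e)-a_t(e)\big)^+-x^0(e)\Delta y(e)\Big).$$

The term for $e$ is at least $u(e)(\eta|\Delta y(e)|-C)$, and $\Psi(0)\le CUn^2$. So $\Psi$ has a minimizer $\bar y$, and $\sum_e|\Delta\bar y(e)|\le Cn^2$. The vanishing of the gradient at $\bar y$ is the equation in (a). It implies that at each vertex the capacity-weighted average of $F_e(\Delta\bar y(e))$ lies in $[\eta,1-\eta]$.

Some source $i_0$ has $\sum_j|\bar y(j)-\bar y(i_0)|\le Cn$, the sum being over the sinks. Normalize so that $\bar y(i_0)=0$. Then all but $\eta^2n/2$ sinks have prices bounded by a constant. The exceptional sinks account for at most a fraction $\eta/2$ of the capacity at any source.

If a source had a price of sufficiently large magnitude, its average would be below $\eta$ or above $1-\eta$. Thus all source prices are bounded by a constant. The same argument at each sink now bounds all sink prices. ■
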